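# On the Iteration Complexity of Self-paced Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-paced learning (SPL) alternates between selecting the samples of small loss and retraining on them. In its original form, with 0/1 weights, it stops after at most $2^N$ iterations on $N$ samples. We determine how long it can run when the samples are independent and the losses have polynomially bounded scale and density. For every learning machine, convex or not, the expected number of iterations is at most $2^{(1+o(1))\sqrt{2N\log_2N}}$. Some machine attains this bound, including the constant in the exponent. For machines of VC dimension $d$ the bound becomes $N^{O(\sqrt d)}$. Even box-constrained least squares can need $2^{\Omega(\sqrt N)}$ iterations with noisy labels, whereas ridge regression with noisy features and labels needs only polynomially many. The method also gives a smoothed upper bound of $2^{O(\sqrt N)}$ for multi-flip local search for Max-Cut, matching the lower bound of Michel and Scott.

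## 1 Introduction

Self-paced learning (SPL) [1] trains a model on the samples that it currently finds easy, re-evaluates all samples, and repeats. Much of its appeal lies in its generality, since it can be wrapped around any learning machine.

Meng, Zhao and Jiang [2] identified this alternative optimization strategy (AOS) with majorization minimization on a robust implicit objective. Ma, Liu and Meng [3] then studied its convergence to critical points of that objective, for general learning machines and continuous weight functions.

Their analysis is asymptotic, and it excludes the 0/1 weights of the original method. For those weights the process is finite, so the convergence question becomes one of time. Every iteration is a complete retraining. How many can be needed?

We answer this question for arbitrary learning machines. On adversarial data the answer is $2^{\Theta(N)}$. On independent data with a bounded loss density it is

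$$2^{(1+o(1))\sqrt{2N\log N}},$$

where logarithms are to base 2 throughout. The upper bound uses a feature specific to SPL: the model trained on a given set is independent of the samples outside it. A long run must admit many such samples with losses extremely close to the threshold, and the $N$ bits of the selected set can arrange only so many of these coincidences. The lower bound constructs a machine that uses those bits optimally.

Section 2 gives the background and Section 3 the results. The longer proofs are in the appendices.

## 2 Related work

### 2.1 The SPL objective and its implicit objective

Let $z_i=(x_i,y_i)$, $1\le i\le N$, be the training samples. Write $l_i(w)=L(y_i,g(x_i,w))\ge0$ for their losses, and let $\phi$ be a regularizer that does not depend on the data. The hard SP-regularizer $f_\lambda(v)=-\lambda v$ produces weights in $\{0,1\}$. Identifying the weights with a set $S$, the self-paced and implicit objectives are

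$$E(w,S)=\phi(w)+\sum_{i\in S}(l_i(w)-\lambda),\qquad G_\lambda(w)=\phi(w)+\sum_{i=1}^N\min\{l_i(w),\lambda\}.$$

Let $w(S)$ minimize $E(\cdot,S)$. We assume that a minimizer exists and that ties are broken by a fixed rule depending only on $S$ and $(z_i)_{i\in S}$. All maps and events are assumed measurable. From an initial set $S_0$, the AOS iterates

$$S_{t+1}=\{i:\ l_i(w(S_t))<\lambda\}.$$

Its **running time** is $T=\min\{t:S_{t+1}=S_t\}$.

Put $H(S)=E(w(S),S)$. Since $H(S_{t+1})\le E(w(S_t),S_{t+1})$,

$$H(S_t)-H(S_{t+1})\ \ge\sum_{i\in S_t\triangle S_{t+1}}|l_i(w(S_t))-\lambda|. \tag{1}$$

The decrease is strict whenever a sample enters. Hence $S_0,\dots,S_T$ are distinct, and $T<2^N$.

### 2.2 Known iteration bounds

This finiteness argument is classical for trimmed estimators [4]. Fast convergence is known for related trimming algorithms under planted regression models with limited contamination [5, 6]. For a general learning machine we know of no earlier bound better than counting the possible sets.

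The closest work is in smoothed analysis [7]. The $k$-means method is exponential in the worst case [8] and polynomial under Gaussian perturbation [9]. Single-flip local search for Max-Cut is quasi-polynomial under perturbation [10, 12], and polynomial on complete graphs [11]. Michel and Scott [13] showed that three-flip local search can take $2^{\Omega(\sqrt N)}$ steps despite perturbation.

We borrow from [9–12] the plan of showing that a slow stretch of the run forces many independent coincidences. Those proofs use the algebraic form of the objective, which an arbitrary machine does not have. Exponential counters in threshold networks, used in Appendix C, go back at least to [14].

## 3 The main complexity results

We use two assumptions, with constants $\rho,B>0$.

**(A)** The samples are independent, and $\Pr\{\lambda-\delta\le l_i(w)\le\lambda\}\le\rho\delta$ for every $i$, every fixed $w$ and every $\delta>0$.

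**(B)** $H(S_0)-\min_SH(S)\le B$ almost surely. The set $S_0$ may otherwise depend on the data in any way.

For the squared loss, (A) holds for every machine with $\rho=2f/\sqrt\lambda$ if the samples are independent and $y_i$ has conditional density at most $f$ given $x_i$. If $S_0$ is the set selected by a fixed model $w^0$, then (B) holds with $B=N\lambda+\phi(w^0)-\inf\phi$.

Under (A), almost surely $l_i(w(S))\ne\lambda$ for all $S$ and $i\notin S$. If the losses are continuous, then $G_\lambda=E(\cdot,S_T)+N\lambda$ near $w(S_T)$. The AOS therefore stops at an exact local minimizer of the implicit objective.

Let $\Gamma$ bound, for every data set, the number of sets $\{i:l_i(w)<\lambda\}$ obtained as $w$ varies. One may always take $\Gamma=2^N$.

**Theorem 1.** *Under (A) and (B), for every learning machine and every integer $2\le k\le N$,*

$$\mathbb E\,T\le 2^{10}N^6(1+\rho B)\,\Gamma^{1/k}\,(e^2N/k)^k. \tag{2}$$

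*In particular,*

$$\mathbb E\,T\le(1+\rho B)\,2^{(1+o(1))\sqrt{2N\log N}},$$

*where the $o(1)$ depends only on $N$. If the sets $\{(x,y):L(y,g(x,w))<\lambda\}$ have VC dimension at most $d$, with $1\le d\le N$, then $\mathbb E\,T\le(1+\rho B)N^{O(\sqrt d)}$.*

*Proof.* Inequality (2) is proved in Appendix A. For the second claim take $\Gamma=2^N$ and $k=\lceil\sqrt{2N/\log N}\rceil$. For the third, Sauer's lemma allows $\Gamma=(N+1)^d$; take $k=\max\{2,\lceil\sqrt d\rceil\}$. ∎

Counting sets gives only $N^{O(d)}$ in the last case. Because $S_0$ may depend on the data, Theorem 1 also applies to each stage of a prescribed increasing sequence of ages.

The general bound is sharp.

**Theorem 2.** *For every large $N$ there are a learning machine with two outputs and $\ell_1$ loss, fixed inputs, i.i.d. labels and a fixed $S_0$, such that (A) and (B) hold with $\rho=2$ and $B=10N$, and almost surely*

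$$T\ge2^{(1-o(1))\sqrt{2N\log N}}.$$

*Proof.* See Appendix B. ∎

That machine is built for the purpose. A standard convex model is almost as slow.

**Theorem 3.** *Consider least squares over a box: $l_i(w)=(y_i-\langle x_i,w\rangle)^2$, $w\in[0,1]^D$, $\phi=0$ and $\lambda=1$.*

1. *For odd $N\ge3$, there is an instance with $D=N-1$ and $T\ge2^{(N+1)/2}-2$.*
2. *For every large $N$ there are $D=O(N)$, data $(x_i,\bar y_i)$, a set $S_0$ and $\varepsilon=\Theta(N^{-2})$ such that $T\ge2^{\Omega(\sqrt N)}$ for all labels $y_i\in[\bar y_i,\bar y_i+\varepsilon)$.*

*Proof.* See Appendix C. ∎

With independent uniform labels in part 2, (A) and (B) hold with $\rho B=O(N^3)$. Convexity and label noise together therefore do not ensure a polynomial running time. A quadratic regularizer and noise in the features as well do ensure it.

**Theorem 4.** *Consider least squares over $\mathbb R^D$ with $\phi(w)=\gamma\|w\|^2$, $0\le\gamma\le1$ and $0<\lambda\le1$. Suppose that all labels and feature entries are independent, lie in $[-1,1]$ and have densities at most $f$. Under (B), for $0<p<1$, with probability at least $1-p$,*

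$$T=O\big(BN^5D^3f^2/(\lambda p^2)\big).$$

*Proof.* Put $\kappa=p/(40N^2Df)$ and $\Delta=\lambda\kappa^2/(8ND)$. It suffices to show that, with probability at least $1-p$, every step $S\to S'\neq S$ lowers $H$ by more than $\Delta$.

Suppose a step does not. Let $F=S\triangle S'$, and let $r_i$ be the residuals at $w(S)$. By (1),

$$\sum_{i\in F}\big||r_i|-\sqrt\lambda\big|\le\Delta/\sqrt\lambda\le\kappa.$$

At $w(S)$, the function $E(\cdot,S')$ has gradient $2\sum_{i\in F}\pm r_ix_i$ and Hessian of norm at most $4ND$. Minimizing it gains at most $\Delta$, so $\|\sum_F\pm r_ix_i\|\le\sqrt{2ND\Delta}$. For suitable signs, it follows that

$$\Big\|\sum_{i\in F}\pm x_i\Big\|_\infty\le\sqrt{2ND\Delta/\lambda}+\Delta/\lambda\le\kappa.$$

The probability that this holds for some nonempty signed set of size at most $2D$ is at most $(2N+1)^{2D}(2\kappa f)^D\le p/2$.

If $|F|>2D$, then some $w$ gives $2D$ residuals within $\kappa$ of $\pm\sqrt\lambda$. Fix these samples and signs, and condition on the features. Among their feature vectors choose a basis of their span with maximal volume. By Cramer's rule, the others are combinations of the basis with coefficients in $[-1,1]$. So at least $D$ labels lie within $2D\kappa$ of values determined by the basis labels. The total probability of this case is at most $(2N)^{2D}(4D\kappa f)^D\le p/2$. ∎

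The argument for Theorem 1 has a simpler counterpart in local search.

**Theorem 5.** *Let $\mathcal C\subseteq\{0,1\}^M$ be an $\mathbb F_2$-linear space of dimension at most $N$, where $N\ge2$. A move adds one of $m$ fixed elements of $\mathcal C$. Let $c(x)=h(x)+\langle\xi,x\rangle$, where $h$ is any fixed function, the coordinates of $\xi$ are independent with densities at most $\rho$, and $\max c-\min c\le B$. The longest strictly improving sequence of moves has expected length*

$$O\big((1+\sqrt N\,m\rho B)\,4^{\sqrt N}\big).$$

*Proof.* Let $k=\lceil\sqrt N\rceil$, and consider an improving sequence of length $2n$ with $n\ge2^k$. By Markov's inequality there is $t<n$ such that, for every $j\le k$, the next $2^{j-1}$ moves improve $c$ by at most $\delta_j=k2^{j-1}B/n$.

Let $u_j$ be the first move after time $t$ outside the span of $u_1,\dots,u_{j-1}$. Until it occurs, the sequence stays in a coset of size $2^{j-1}$. So $u_j$ is among the next $2^{j-1}$ moves, and it has at most $2^{j-1}$ possible starting points.

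Fix the state at time $t$, these $k$ moves and their starting points. The real difference vectors of the moves are independent modulo 2, so they have a nonzero integer $k\times k$ minor. The $k$ improvements therefore have joint density at most $\rho^k$. Such a sequence thus exists with probability at most

$$2^Nm^k\prod_{j=1}^k2^{j-1}\rho\delta_j\le\big(km\rho B\,4^{\sqrt N}/n\big)^k.$$

Summing the tail proves the claim. ∎

Take $\mathcal C$ to be the cut space of a graph on $N$ vertices, with independent edge weights in $[-1,1]$. For fixed $p$, local search flipping up to $p$ vertices at a time then takes at most $\rho N^{p+O(1)}4^{\sqrt N}$ expected steps, on every graph and under every pivot rule. The lower bound of [13] is therefore optimal up to the constant in its exponent. We know of no earlier subexponential upper bound for $p\ge3$.

## 4 Conclusion

We have determined the largest expected running time of hard SPL on independent data, over all learning machines, up to a factor $1+o(1)$ in the exponent. Independence and a bounded density rule out exponential running times, but they do not guarantee polynomial ones, even for convex models.

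The results concern 0/1 weights and exact retraining. For box-constrained least squares, a factor of order $\sqrt{\log N}$ remains between the exponents in Theorems 1 and 3.

## Appendix A. Proof of Theorem 1

For $1\le j\le k$ put

$$V_j=\sum_{i<j}\binom Ni,\qquad \tau_j=4k(N+1)V_j.$$

Fix an integer $n\ge\tau_k$, and put $\delta_j=2k\tau_jB/n$.

**Lemma 1.** *If $T\ge2n$, there is $t\in\{1,\dots,n\}$ such that, for every $j\le k$:*

1. *at least $j$ samples outside $S_t$ belong to $S_{t+1}\cup\dots\cup S_{t+\tau_j}$;*
2. *$H(S_t)-H(S_{t+\tau_j})\le\delta_j$.*

*Proof.* Fix $j$, and split $\{1,\dots,n\}$ into at most $2n/\tau_j$ intervals of length at most $\tau_j$. In an interval ending at $b$, the sets $U_t=S_t\cup\dots\cup S_b$ are nested, so they take at most $N+1$ values.

If property 1 fails at $t$, then $S_t$ is obtained from $U_t$ by deleting fewer than $j$ elements. The sets $S_t$ are distinct, so this happens at most $(N+1)V_j$ times per interval, and at most $n/(2k)$ times in all.

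Next, $\sum_{t=1}^n(H(S_t)-H(S_{t+\tau_j}))\le\tau_jB$. So property 2 fails fewer than $n/(2k)$ times. Summing over $j$, fewer than $n$ times are excluded. ∎

Fix an ordered tuple $I=(i_1,\dots,i_k)$ of distinct indices and a set $S$ disjoint from it. The **$j$-th censored run** is the AOS started at $S$ on the data set with $i_j,\dots,i_k$ deleted. Let $A_j(I,S)$ be the event that one of its first $\tau_j$ sets $S'$ satisfies

$$\lambda-\delta_j\le l_{i_j}(w(S'))<\lambda.$$

Let $\mathcal S_I$ be the family of sets $\{i\notin I:l_i(w)<\lambda\}$ as $w$ varies. It has at most $\Gamma$ members and depends only on the samples outside $I$.

**Lemma 2.** *If $T\ge2n$, then $A_1(I,S),\dots,A_k(I,S)$ all occur for some $I$ and some $S\in\mathcal S_I$.*

*Proof.* Take $t$ from Lemma 1 and let $S=S_t$. Order the samples outside $S$ by their first entry after time $t$, breaking ties by index. Let $I$ list the first $k$. Since $t\ge1$, we have $S\in\mathcal S_I$.

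Sample $i_j$ first enters in a step $S_s\to S_{s+1}$ with $t\le s<t+\tau_j$. None of $i_j,\dots,i_k$ belongs to $S_t,\dots,S_s$. These sets therefore form the beginning of the $j$-th censored run. By (1) and property 2,

$$0<\lambda-l_{i_j}(w(S_s))\le\delta_j.\qquad∎$$

Let $\mathcal F_j$ be generated by all samples except $i_{j+1},\dots,i_k$. For fixed $I$ and $S$, the event $A_j(I,S)$ is in $\mathcal F_j$. The models of the $j$-th censored run are $\mathcal F_{j-1}$-measurable, and $z_{i_j}$ is independent of $\mathcal F_{j-1}$. By (A),

$$\Pr\{A_j(I,S)\mid\mathcal F_{j-1}\}\le\rho\tau_j\delta_j.$$

The event $S\in\mathcal S_I$ is in $\mathcal F_0$, and $\sum_S\Pr\{S\in\mathcal S_I\}\le\Gamma$. Successive conditioning and a union bound give

$$\Pr\{T\ge2n\}\le N^k\,\Gamma\prod_{j=1}^k\frac{2k\rho B\tau_j^2}{n}. \tag{3}$$

We have $V_j\le(N/k)^{j-1}(1+k/N)^N\le e^k(N/k)^{j-1}$. Hence $\tau_j\le8N^2e^k(N/k)^{j-1}$, and

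$$\Big(\prod_{j=1}^k\tau_j^2\Big)^{1/k}\le64N^4(e^2N/k)^k.$$

Put $M=128N^6(1+\rho B)\Gamma^{1/k}(e^2N/k)^k$, which is at least $\tau_k$. The right side of (3) is at most $(M/n)^k$. Taking $n=\lceil sM\rceil$ gives

$$\Pr\{T\ge4sM\}\le s^{-k}\qquad(s\ge1).$$

As $k\ge2$, integration yields $\mathbb E\,T\le8M$, which is (2). ∎

## Appendix B. Proof of Theorem 2

The selected set will encode a counter. Each digit is the position of the one unselected sample in a row. To advance a digit at little cost in $H$, the machine must guess that sample's label accurately. A stored checksum of the row supplies part of the label. The machine searches for the rest while the lower digits run.

### B.1 The samples

Let $k\ge2$, and let $q\ge2$ be a power of two. Rows $1,\dots,k$ each contain $2q$ samples, indexed by $\mathbb Z_{2q}$. Row $0$ contains $8kq$ samples, indexed by $\mathbb Z_2\times\{1,\dots,k\}\times\{0,1\}\times\mathbb Z_{2q}$. Put

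$$K_0=C_0=q^k,\qquad K_i=q^{k-i+1},\qquad C_i=q^{\max(k-2i+2,\,0)}\quad(1\le i\le k).$$

For $i\ge1$, the integer $K_i/C_i$ divides $q^{i-1}$.

There are also $\sum_{i=0}^k\log C_i\le\frac14(k+3)^2\log q$ memory samples. We identify their subsets with the vectors $\mu\in\prod_{i=0}^k\mathbb Z_{C_i}$.

Choose $q$ as the largest power of two not exceeding $\sqrt N/\log N$, and

$$k=\Big\lfloor2\sqrt{(N-N/\log N)/\log q}\Big\rfloor-3.$$

The memory uses at most $N-N/\log N$ samples, and the rows use $10kq=o(N/\log N)$. Pad with unused samples to reach $N$. Note that

$$k\log q=(1-o(1))\sqrt{2N\log N}. \tag{4}$$

Sample $s$ has input $s$ and label $(u_s,0)$, where the $u_s$ are i.i.d. uniform on $[0,1]$. For $s$ in row $i$, its **true cell** is $\lfloor K_iu_s\rfloor$. We discard the null event that some $K_iu_s$ is an integer. Let $\mu_i^*$ be the sum of the true cells in row $i$, modulo $C_i$. Set $\lambda=8N$.

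### B.2 The states

For $0\le r<q^k$ put $a_i(r)=\lfloor r/q^{i-1}\rfloor$. A **configuration** $\sigma$ consists of:

- a memory value $\mu$;
- a clock $t=2kr+2(j-1)+e$, with round $0\le r<q^k$, current row $1\le j\le k$ and phase $e\in\{0,1\}$;
- integers $\pi_i\in\{2a_i(r),\,2a_i(r)+2\}$ for $1\le i\le k$, where $\pi_j=2a_j(r)+1$ is also allowed if $e=1$.

Its set $S(\sigma)$ consists of the memory subset $\mu$ and all row samples except the following **gaps**. Row $0$ has a gap at $(r\bmod2,\ j,\ e,\ a_j(r)\bmod2q)$. Row $i\ge1$ has a gap at $\pi_i/2\bmod 2q$ if $\pi_i$ is even, and no gap otherwise. Its height is

$$h(\sigma)=-\frac t{K_0}-\sum_{i=1}^k\frac{\pi_i}{K_i}\in[-4k,0].$$

**Lemma 3.** *The set $S(\sigma)$ determines the configuration $\sigma$.*

*Proof.* It directly gives $\mu$, $j$, $e$ and $r\bmod2$. Suppose $r\bmod2q^{i-1}$ is known. Then so is the parity of $a_i(r)$.

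If $i=j$, row $0$ gives $a_i(r)\bmod2q$. Otherwise row $i$ has its gap at $a_i(r)$ or $a_i(r)+1$, and parity tells us which. In both cases we learn $r\bmod2q^i$. Induction recovers $r$, and the gaps then give the $\pi_i$. ∎

Call a configuration **dead** if $e=1$ and increasing $t$ by one, while rounding $\pi_j$ up to an even integer, does not give a configuration. A dead configuration has no active samples. Any other configuration has the following **active** samples, with offsets $b_s(\sigma)$.

| Active sample | Condition | Offset |
|---|---|---|
| The gap in row $0$ | always | $-1/(2K_0)$ |
| The sample that is row $0$'s gap at clock $t+1$ | always | $0$ |
| The gap in row $j$, called *offered* | $e=0$, $\pi_j=2a_j(r)$ | $-1/(2K_j)$ |
| Position $a_j(r)+1\bmod 2q$ in row $j$ | $e=1$, $\pi_j$ odd | $0$ |

For each $\mu$ we add a **start state** of height $2N+1$. Its set is $S_0$, the set of all row samples. Its active samples are the memory samples in $\mu$, with offset $-2$, and the gaps of the configuration with $t=0$ and $\pi=0$, with offset $0$.

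In every state, the remaining samples are **passive**. Their offset is $-\lambda$ inside $S(\sigma)$ and $+\lambda$ outside. Define

$$J(\sigma,S)=h(\sigma)+\sum_{s\in S\setminus S(\sigma)}b_s(\sigma)-\sum_{s\in S(\sigma)\setminus S}b_s(\sigma).$$

**Lemma 4.** *If $S(\sigma')\ne S(\sigma)$, then $J(\sigma',S(\sigma))>h(\sigma)$.*

*Proof.* If $\sigma'$ is a start state, then $\sigma$ is a configuration, and $J\ge2N+1-2N>0\ge h(\sigma)$.

Let $\sigma'$ be a configuration. If the two sets differ at a passive sample of $\sigma'$, then

$$J\ge-4k+\lambda-1>2N+1\ge h(\sigma).$$

This includes the case where $\sigma$ is a start state, since $k\ge2$ ensures that $\sigma'$ has a passive gap.

In the remaining case, both states are configurations and their sets differ only at active samples of $\sigma'$. Row $0$ always has exactly one gap, so its two active samples change together or not at all. Every row has a gap in phase $0$. This excludes filling an offered gap without advancing the clock, and it excludes advancing the clock while leaving $\pi_j$ odd.

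Each remaining possibility is the set of a configuration obtained from $\sigma'$ by increasing $t$, or $\pi_j$, or both, by one. By Lemma 3, that configuration is $\sigma$. The two increments lower $h$ by $1/K_0$ and $1/K_j$ respectively. The corresponding offsets lower $J$ from $h(\sigma')$ by at most half as much. ∎

### B.3 The learning machine

A parameter $w$ consists of a state $\sigma$ and a guessed cell $n_s\in\{0,\dots,K_i-1\}$ for every sample $s$ in every row $i$. It must satisfy two constraints.

1. The guesses in row $i$ sum to $\mu_i$ modulo $C_i$, for $0\le i\le k$.
2. If a gap $s$ in row $j$ is offered, then $\lfloor n_s/C_j\rfloor=r\bmod(K_j/C_j)$.

Put $p_s=(n_s+\frac12)/K_i$ for $s$ in row $i$, and $p_s=0$ for other samples. Define

$$g(s,w)=(p_s,\ \lambda+b_s(\sigma)),\qquad \phi(w)=h(\sigma)-\sum_{s\in S(\sigma)}b_s(\sigma).$$

This finite machine does not depend on the labels. With the $\ell_1$ loss,

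$$l_s(w)=|u_s-p_s|+\lambda+b_s(\sigma),\qquad E(w,S)=\sum_{s\in S}|u_s-p_s|+J(\sigma,S). \tag{5}$$

Thus (A) holds with $\rho=2$. Also $H(S_0)\le3N+1$ and $H\ge-4k-1$, so (B) holds with $B=10N$.

Let $\sigma$ be a state with memory $\mu^*$, and let $S=S(\sigma)$. The first term of $E$ in (5) is smallest exactly when every selected row sample is given its true cell. These guesses are feasible with $\sigma$. Indeed, a row without a gap then has the right checksum, and the guess for a gap can be chosen to satisfy both constraints.

By Lemmas 3 and 4, every minimizer therefore has state $\sigma$ and true guesses on $S$. When $S=S_0$, the checksums single out the start state with memory $\mu^*$. In every case, the guess for a gap in row $i$ is correct modulo $C_i$.

We can now follow the run. Passive samples keep their status, and active samples with offset $0$ leave. The first step writes $\mu^*$ into memory and reaches the configuration $t=0$, $\pi=0$.

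By (5), an active gap enters exactly when its guessed cell is true. In row $0$ this always happens, since $C_0=K_0$. So the clock advances at every step until a dead configuration is reached.

For row $i\ge1$, consider a block of $q^{i-1}$ rounds on which $a_i(r)$ is constant, beginning with $\pi_i=2a_i(r)$. The gap is offered once per round until it enters. Its guess is right modulo $C_i$, and $r\bmod(K_i/C_i)$ takes every value during the block. So the gap enters during the block, and the next step makes $\pi_i=2a_i(r)+2$. This is the value required at the start of the next block.

No dead configuration is therefore met before the last clock value. Hence $T\ge2kq^k$, and (4) finishes the proof. ∎

## Appendix C. Proof of Theorem 3

### C.1 Least squares as a threshold network

Assign to each sample an affine function $F_i$ on the box. For $\xi_i\in[0,1)$, set

$$x_i=\varepsilon\nabla F_i,\qquad y_i=1-\varepsilon F_i(0)+\varepsilon\xi_i.$$

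The residual is $r_i(w)=1+\varepsilon(\xi_i-F_i(w))$. Below, $|F_i|=O(N^2)$ on the box, so some $\varepsilon=\Theta(N^{-2})$ keeps all residuals in $[0.9,1.1]$. Sample $i$ is then selected exactly when $F_i(w)>\xi_i$.

One sample, the **anchor**, is always selected: its constant term is chosen so that its $F$ has minimum $1$ on the box. The initial set contains only the anchor.

Every other sample $i$ has a coordinate $w_i$. This coordinate has coefficient $A_i>0$ in $F_i$, coefficient $-A_i/2$ in the anchor, and other coefficients of total absolute value at most $A_i/4$. Now

$$\partial_{w_i}E(w,S)=-2\varepsilon\sum_{s\in S}r_s(w)\,\partial_{w_i}F_s.$$

Throughout the box, the sum is at least $(0.9-0.55-0.275)A_i>0$ if $i\in S$. It is at most $(-0.45+0.275)A_i<0$ otherwise. So training sets $w_i=\mathbf 1_{\{i\in S\}}$. We call selected samples *on*.

### C.2 The counter

Take samples $a_j,b_j$ at levels $j=1,\dots,n$. Put $s_j=32^{j-n}$ and $\eta=s_1/(10n)$. For a sample $u$ at level $j$, define

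$$I_u(w)=s_jw_u+\eta R_u(w)-2s_j\sum_{i>j}(w_{a_i}-w_{b_i}),$$

where $R_{a_j}=\sum_{i<j}w_{b_i}$ and $R_{b_j}=w_{a_j}$. Put $\theta_{a_j}=(j-\frac32)\eta$ and $\theta_{b_j}=\eta/2$.

For part 1, take $F_u=I_u-\theta_u$ and $\xi=0$. The coefficient condition of C.1 holds because $n\eta+4\sum_{i<j}s_i\le s_j/4$.

Say that level $i$ *pulses* when $a_i$ is on and $b_i$ is off. As long as no $b_i$ is on without $a_i$, the following rules hold, each with $|I_u-\theta_u|\ge\eta/2$.

- A pulse turns all lower levels off.
- With no pulse above it, a sample that is on stays on.
- With no pulse above it, $a_j$ turns on exactly when all lower $b_i$ are on, and $b_j$ turns on exactly when $a_j$ is on.

These rules never put $b_i$ on without $a_i$.

Start with levels $1,\dots,j$ off and no pulse above them. We claim that $b_1,\dots,b_j$ are first all on after $T_j=2^{j+1}-2$ steps. The lower levels take $T_{j-1}$ steps. One step turns $a_j$ on. The next turns $b_j$ on and resets the lower levels, which take $T_{j-1}$ more steps. So $T_j=2T_{j-1}+2$ with $T_0=0$, as claimed. With $N=2n+1$, this proves part 1.

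### C.3 Measuring the label noise

For part 2, the run first measures each $\xi_u$ by binary search and cancels it. Put $P=\lceil\log(8/\eta)\rceil=O(n)$, $\eta'=\eta/(8P)$ and $t_0=4nP$. We add $2nP$ latch samples and $t_0$ clock samples, making $O(n^2)$ samples in all. Take $n=\Theta(\sqrt N)$, and pad with samples that have $F=0$ and no coordinate. These are never selected.

**Clock.** For $1\le t\le t_0$ set

$$F_{c_t}=40Nw_{c_t}+2w_{c_{t-1}},\qquad w_{c_0}:=1.$$

At time $t\le t_0$, exactly $c_1,\dots,c_t$ are on. Any sequence of biases $\beta(t)$ that is constant from $t_0$ onward is therefore realized by the affine function

$$\beta(0)+\sum_{t=1}^{t_0}(\beta(t)-\beta(t-1))w_{c_t}.$$

**Latches.** There is one latch $m=(u,p)$ for each counter sample $u$ and each $1\le p\le P$. Besides $w_m$, it has a second coordinate $w'_m$, whose coefficient in the anchor is $-\eta'/2$. Set

$$F_m=8w_m+2w'_m+\beta_m,\qquad F_u=I_u+\hat\xi_u+\eta'\sum_{p=1}^Pw'_{(u,p)}+\beta_u,$$

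where $\hat\xi_u=1-\sum_p2^{-p}w_{(u,p)}$.

The sign argument of C.1 shows that training sets $w'_{(u,p)}=1$ if $u$ or $(u,p)$ is on, and $0$ otherwise. The $\eta'$ term of $F_u$ always lies in $[0,\eta/8]$.

**Schedule.** Number the latches $d=0,\dots,2nP-1$, with $p$ increasing for each $u$. If $(u,p)$ has number $d$, set

$$\beta_u(2d)=-2^{-p},\qquad \beta_{(u,p)}(2d+1)=0.$$

At all other times $\beta_m=-2$. At all other times before $t_0$, $\beta_u=-4$, and from $t_0$ onward $\beta_u=-\theta_u$. All bias increments have absolute value at most $5$. So the coefficient condition of C.1 holds for the clock and latch coordinates as well.

At time $2d$ all counter samples are off. At time $2d+1$ only $u$ can be on, and it is on exactly when

$$\xi_u<\hat\xi_u-2^{-p}+\zeta,$$

where $\zeta\in[0,\eta/8]$ is the $\eta'$ term. The next step records this outcome permanently in the latch $(u,p)$ and turns $u$ off. By induction, after the $p$-th test of $u$,

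$$\hat\xi_u-2^{-p}\le\xi_u<\hat\xi_u+\eta/8.$$

At time $t_0$ all counter samples are off. From then on, $F_u-\xi_u$ differs from $I_u-\theta_u$ by at most $\eta/4$, so the rules of C.2 apply. For every $\xi\in[0,1)^N$, the run therefore lasts at least $2^{n+1}-2=2^{\Omega(\sqrt N)}$ steps. ∎
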